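\documentclass[]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Rp}{R_{\mathrm{peak}}}
\newcommand{\Rh}{R_{\mathrm{hist}}}
\biboptions{numbers,sort&compress}

\begin{document}
\begin{frontmatter}

\title{The price of peak memory:\\ Sharp limits on learning from extreme experiences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agent who recalls only the best outcome of each of two choices can lock into the worse one, and noise has been proposed as a remedy. We determine how well this, or any other, decision rule can work, taking as cost the expected total number of wrong choices. For the logit model with exponential utilities we find the trapping probability and the cost in closed form, without the P\'olya-urn approximation used previously. At the noise level singled out by that approximation the cost is infinite; the true optimum is strictly larger. We then optimize over \emph{all} rules based on the two current peaks, where a rule may depend on the two utility distributions but not on which choice has which. For exponential rates in the ratio $1+\Delta$, the least cost is $\exp[(\pi+o(1))/\Delta]$ as $\Delta\to0$, and a tuned logit rule has an exponent within $4\%$ of this. Recalling the entire history of choices and peaks lowers the constant $\pi$ only to $4\pi/3-2\ln(2+\sqrt3)\approx1.55$, whereas recalling all utilities gives cost $O(\Delta^{-2})$. These limits follow from non-asymptotic bounds, valid under a monotone hazard-ratio condition and an integrability condition, which also give the sharp exponents for Gaussian utilities of equal variance.
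\end{abstract}

\end{frontmatter}

\section{Introduction}

Retrospective judgements of an episode depend strongly on its most intense moment and very little on its length \cite{kahneman,fredrickson}. Harris \cite{harris} turned this observation into a model of repeated choice. An agent keeps, for each of two options, the largest utility it has produced, and chooses between them by a logit rule with noise $T$. Mitsokapas and Harris \cite{mh} studied the case where one option is better than the other, so that a lucky start can trap the agent in the wrong one. Replacing each maximum by its characteristic largest value, they obtained a generalized P\'olya urn. For exponential utilities with rates $\lambda^+>\lambda^-$ they found three noise regimes, and a peak in the returns near $T=1/\lambda^+$. They also suggested that outside control of the noise might improve the returns.

Two questions remain. What is the best noise in the model itself, where the maxima fluctuate? More fundamentally, how much of the loss is caused by the logit rule, and how much is forced on any agent with this kind of memory?

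The second question has a classical counterpart. In the two-armed bandit problem with distributions known up to their order, an agent with perfect memory can make a bounded expected number of wrong choices \cite{lairobbins}. For Gaussian arms this number is of the order of the inverse squared gap \cite{bpr}. Cover and Hellman \cite{coverhellman} found the best long-run frequency of correct choices for agents with finitely many memory states. A pair of peaks is a different sort of memory: it has a continuum of states, but the agent cannot choose what is written in it. Maxima also appear in work on extreme bandits. There it is known that comparing two sample maxima gives only polynomially small error probabilities, a difficulty avoided in \cite{baudry} by storing the maxima of many batches. We are not aware of earlier sharp bounds for agents restricted to running maxima.

In this paper we answer the first question for exponential utilities. We answer the second, at the level of the exponent, for exponential and Gaussian utilities with a small gap, as special cases of more general bounds. The main result is that peak memory makes learning \emph{exponentially} expensive, with a rate given by an explicit integral. The hard part is a lower bound that covers every measurable function of the two peaks, including rules that try to store information in their fine digits.

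In Section \ref{sec:model} we define the rules and embed a class of them in continuous time. Section \ref{sec:logit} treats the logit model. Section \ref{sec:opt} contains the optimization over all rules, with one elementary inequality deferred to the Appendix. Section \ref{sec:disc} discusses implications and open problems.

\section{Model set-up and continuous-time embedding}\label{sec:model}

\subsection{Decision rules and their cost}

At each step the agent takes choice $1$ or $2$ (a right or left step of a random walker) and receives an independent utility. The better choice has cumulative distribution function $F$ and the worse has $G$. Both are continuous and strictly increasing on a common interval of support, and we write $\bar F=1-F$, $\bar G=1-G$. The \emph{peak} $\hat U_i$ is the largest utility obtained so far from choice $i$. For an untried choice it is the left end of the interval. We consider three nested classes of rules.
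\begin{itemize}
\item A \emph{Luce rule} \cite{luce} takes choice $i$ with probability $w(\hat U_i)/[w(\hat U_1)+w(\hat U_2)]$, for a positive weight function $w$. The weight of an untried choice is denoted by $w_0$. The logit rule of \cite{harris,mh} is $w(u)=e^{u/T}$.
\item A \emph{peak rule} takes choice $1$ with probability $p(\hat U_1,\hat U_2)$, for an arbitrary Borel function $p$ with values in $[0,1]$.
\item A \emph{history rule} may use all past choices and all past values of the peaks. It can therefore count steps, remember how long each record lasted, and vary the noise accordingly.
\end{itemize}
A rule may depend on $F$ and $G$, but not on which choice carries which. Its \emph{cost} $R$ is the expected number of times the worse choice is ever taken, maximized over the two assignments. The first step alone gives $R\ge1/2$. We write $\Rp$ and $\Rh$ for the infimum of $R$ over peak rules and history rules.

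\subsection{Connection to records}

For Luce rules we use Rubin's continuous-time construction \cite{davis}; it is applied to the urn approximation in \cite{mh}, but works equally for the model itself. Let the two choices be sampled independently, each at a rate equal to the weight of its current peak. Listing the samplings in order, up to the first time at which they accumulate, reproduces the decision process. For the choice with distribution $F$, let $N_F(r)$ count the samplings up to time $r$ and let $\zeta_F\le\infty$ be their accumulation time, with $N_F(r)=\infty$ for $r\ge\zeta_F$. The total number of wrong choices is then $N_G(\zeta_F)$.

\begin{lemma}\label{lem:luce}
For a Luce rule and $\gamma>0$,
\begin{align}
\E e^{-\gamma\zeta_F}&=\frac{w_0}{w_0+\gamma}\exp\left(-\int\frac{\gamma}{\gamma+w\bar F}\,\frac{\dd F}{\bar F}\right),\label{eq:zeta}\\
Z_G(\gamma):=\E\int e^{-\gamma r}\,\dd N_G(r)&=\frac{w_0}{w_0+\gamma}\exp\left(\int\frac{w\,\dd G}{\gamma+w\bar G}\right),\label{eq:Z}\\
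R&\le \E e^{\gamma\zeta_F}\,Z_G(\gamma).\label{eq:chernoff}
\end{align}
Formula \eqref{eq:zeta} also holds for $\gamma<0$ if $w_0$ and $w\bar F$ exceed $|\gamma|$.
\end{lemma}

\begin{proof}
The record values of an i.i.d.\ sequence with continuous distribution $F$ form a Poisson process of intensity $\dd F/\bar F$ \cite[Section 4.1]{resnick}. Given these values, the times spent at them are independent and exponential, with rate $w(u)\bar F(u)$ at the record $u$. The initial wait has rate $w_0$. The Laplace functional of a Poisson process now gives \eqref{eq:zeta}.

For \eqref{eq:Z}, put $J(u)=\int^u w\,\dd G/(\gamma+w\bar G)$. By the same formula, the expected discount factor on arrival at a record $u$ is $\frac{w_0}{w_0+\gamma}\bar G(u)e^{J(u)}$. The expected number of samplings made at that record, discounted from the arrival, is $w/(\gamma+w\bar G)$. Integrating against $\dd G/\bar G$ (the Mecke formula) and adding the first sampling gives $\frac{w_0}{w_0+\gamma}(1+\int e^J\dd J)$, which is \eqref{eq:Z}. Finally, \eqref{eq:chernoff} follows from $\mathbf 1\{r\le\zeta_F\}\le e^{\gamma(\zeta_F-r)}$ and independence.
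\end{proof}

Letting $\gamma\to0$ in \eqref{eq:zeta} gives a trapping criterion: $\zeta_F$ is almost surely finite if
\begin{equation}\label{eq:criterion}
\int\frac{\dd F}{\bar F\,(1+w\bar F)}<\infty,
\end{equation}
and almost surely infinite otherwise. For logit weights, with any $w_0>0$, the criterion fails for Gaussian and bounded utilities, so both choices are taken infinitely often. It holds for Pareto utilities, and then $\zeta_G<\zeta_F$ with positive probability. In all these cases $R=\infty$ at every noise level.

\section{Logit decisions with exponential utilities}\label{sec:logit}

Let $\bar F(u)=e^{-\lambda^-u}$ and $\bar G(u)=e^{-\lambda^+u}$ with $\lambda^+>\lambda^-$, and let $w(u)=e^{u/T}$. If $R_t(T)$ is the expected number of wrong choices in the first $t$ steps, the mean return per step is
\[
\langle U\rangle=\frac1{\lambda^-}-\left(\frac1{\lambda^-}-\frac1{\lambda^+}\right)\frac{R_t(T)}{t}.
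\]
Maximizing returns thus means minimizing $R_t(T)$. We set $a^\pm=1/(1-\lambda^\pm T)$.

\begin{theorem}\label{thm:logit}
\begin{enumerate}
\item[(i)] For $T<1/\lambda^+$ the agent is almost surely trapped in one choice. This is the worse choice with probability $I_{1/2}(a^+,a^-)$, where $I$ is the regularized incomplete beta function. For $1/\lambda^+\le T<1/\lambda^-$ it is almost surely trapped in the better choice. For $T\ge1/\lambda^-$ it almost surely takes both choices infinitely often.
\item[(ii)] The cost is finite if and only if $1/\lambda^+<T<1/\lambda^-$, and then
\begin{equation}\label{eq:exact}
R(T)=a^-\,{}_2F_1(a^+,a^-+1;2;-1).
\end{equation}
\item[(iii)] If $T_t\in[0,\infty]$ maximizes the return over $t$ steps, then every limit point of $T_t$ minimizes \eqref{eq:exact}. In particular it lies strictly between $1/\lambda^+$ and $1/\lambda^-$.
\end{enumerate}
\end{theorem}

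\begin{proof}
(i) For $T<1/\lambda^-$, the integral in \eqref{eq:zeta} equals $(a^--1)\ln(1+\gamma)$. Hence $\zeta_F$ is a gamma variable with shape $a^-$ and unit scale. For $T\ge1/\lambda^-$ the integral diverges and $\zeta_F=\infty$. The same holds for $\zeta_G$ with $\lambda^+,a^+$. When both are finite, $\zeta_G/(\zeta_G+\zeta_F)$ has the beta distribution with parameters $(a^+,a^-)$.

(ii) For $T\ge1/\lambda^-$ use (i). The initial wait gives $\Pr(\zeta_F\ge r)\ge e^{-r}$, so $R\ge Z_G(1)$. By \eqref{eq:Z} this is infinite for $T\le1/\lambda^+$. In the remaining range $a^+<0$, and \eqref{eq:Z} gives
\begin{equation}\label{eq:Zexp}
Z_G(\gamma)=\gamma^{-1}(1+1/\gamma)^{-a^+}.
\end{equation}
The Laplace transform of $\E N_G(r)$ is $Z_G(\gamma)/\gamma=\sum_{k\ge0}(2-a^+)_k(1+\gamma)^{-k-2}/k!$, where $(\cdot)_k$ is the rising factorial. Inverting term by term and averaging over $r=\zeta_F$, with all terms positive, we get
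\[
\E N_G(r)=\sum_{k\ge0}\frac{(2-a^+)_k\,r^{k+1}e^{-r}}{k!\,(k+1)!},\qquad
R=\sum_{k\ge0}\frac{(2-a^+)_k\,(a^-)_{k+1}}{k!\,(k+1)!\;2^{a^-+k+1}}.
\]
The last series converges, and Pfaff's transformation turns it into \eqref{eq:exact}.

(iii) By dominated convergence each $R_t$ extends continuously to $[0,\infty]$, with value $t/2$ at both ends. Also $R_t\uparrow R$. If $T_t\to T_*$ along a subsequence, then for every $n$ and $T$ we have $R_n(T_*)=\lim R_n(T_t)\le\limsup R_t(T_t)\le R(T)$. Now let $n\to\infty$.
\end{proof}

For the parameters $(\lambda^+,\lambda^-)=(2,1)$ of \cite{mh}, we obtain $R(1/2)=\infty$, $R(2/3)=66$ and $R(3/4)=44$. Numerically the minimum is near $T=0.76$. The urn approximation therefore predicts the three regimes correctly, but its optimum does not carry over. The reason is that it omits windfalls. The worse choice yields a utility near $u$ with probability of order $e^{-\lambda^+u}$, and this triggers of order $e^{u/T}$ further wrong choices. At $T=1/\lambda^+$ the product is not integrable.

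\section{Optimization over decision rules}\label{sec:opt}

\subsection{The price of peak memory}

The quantities $\Rp$ and $\Rh$ do not change under an increasing transformation of the utility scale. We therefore measure utility by $x=-\ln\bar F(u)\in[0,\infty)$, so that
\[
\bar F(x)=e^{-x},\qquad \bar G(x)=e^{-x-s(x)},\qquad s(0)=0.
\]
The ratio of the hazard rates of $G$ and $F$ is $1+s'$. Define
\[
H(m)=\int_0^m\sech\frac{s(x)}2\,\dd x,\quad H=H(\infty),\quad
K=\int_0^\infty\left(2\sech\frac{s(x)}2-1\right)^{\!+}\dd x .
\]
Throughout this section we assume:
\begin{center}
(A)\quad $s$ is continuous, increasing and concave, and $H<\infty$.
\end{center}

\begin{theorem}\label{thm:peak}
Under (A), for every $m\ge2$,
\[
H(m)-10\,e^{s(m)/2}\ln m\;\le\;\ln\Rp\;\le\;H+\ln10 .
\]
The upper bound is achieved by the Luce rule with $w_0=10$ and
\begin{equation}\label{eq:wopt}
w=\frac1{\sqrt{\bar F\bar G}}\;\frac{\sqrt{\bar F}+\sqrt{\bar G}}{\sqrt{\bar F}-\sqrt{\bar G}} .
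\end{equation}
\end{theorem}

\begin{theorem}\label{thm:hist}
There is an absolute constant $C_0$ such that, under (A),
\[
|\ln\Rh-K|\le2\ln(1+H)+C_0 .
\]
\end{theorem}

For similar choices, these bounds determine the exponents exactly.

\begin{corollary}\label{cor}
Put $s_*=2\ln(2+\sqrt3)$.
\begin{enumerate}
\item[(i)] If $\bar G=\bar F^{1+\Delta}$, then as $\Delta\to0$,
\[
\Delta\ln\Rp\to\pi,\qquad \Delta\ln\Rh\to4\pi/3-s_*\approx1.55 .
\]
This includes exponential utilities with $\lambda^+=(1+\Delta)\lambda^-$. For these, the logit rule with $T=(1-0.3\Delta)/\lambda^-$ has $\limsup\Delta\ln R<3.26$.
\item[(ii)] If $F$ and $G$ are Gaussian with unit variance and means differing by $\delta$, then as $\delta\to0$,
\[
\delta^2\ln\Rp\to8\mathsf G\approx7.33,\qquad
\delta^2\ln\Rh\to\int_0^{s_*}y\left(2\sech\frac y2-1\right)\dd y\approx1.42,
\]
where $\mathsf G$ is Catalan's constant.
\end{enumerate}
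An agent that remembers all utilities can achieve cost $O(\Delta^{-2})$ in (i) and $O(\delta^{-2})$ in (ii).
\end{corollary}

\subsection{A near-optimal rule}

We first prove the upper bound in Theorem \ref{thm:peak}. With $y=e^{s/2}$, the weight \eqref{eq:wopt} satisfies $w\bar F=y(y+1)/(y-1)>1$ and
\[
\frac1{w\bar F-1}=\frac{y-1}{y^2+1},\qquad \frac{w\bar G}{1+w\bar G}=\frac{y+1}{y^2+1}.
\]
The sum of these is $\sech(s/2)$. Since $\dd F/\bar F=\dd x$ and $\dd G/\bar G=\dd x+\dd s$, Lemma \ref{lem:luce} with $\gamma=1$ gives
\[
R\le\frac{100}{99}\exp\left(H+\int_0^\infty\frac{y+1}{y^2+1}\,\dd s\right)=\frac{200}{99}\,e^{\pi/2}e^H<10\,e^H .
\]

\subsection{Lower bound for peak rules}

The idea is as follows. The two assignments give two random paths of the pair of peaks in the plane. If the cost is small, the paths must move towards different axes, so their laws must separate quickly. We show that no rule can make them separate faster than a definite rate.

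\subsubsection{Turning walks}

A \emph{turning walk} with Borel rates $k_1,k_2:\mathbb R^2\to[0,1]$ moves at unit speed in the positive direction of coordinate $1$ or $2$. It switches from direction $i$ to the other at rate $k_i(x)$. We use $\tau=x_1+x_2$ as its time. Suppose it starts on a line $\tau=\tau_0$ from bounded integrable densities $\rho_1,\rho_2$ with respect to $\dd x_1$, one for each direction. Then it has densities of the same total mass $\mu$ on all later lines. Along almost every coordinate line they solve
\begin{equation}\label{eq:transport}
\partial_1\rho_1=-k_1\rho_1+k_2\rho_2,\qquad \partial_2\rho_2=k_1\rho_1-k_2\rho_2 .
\end{equation}
Statements about densities below hold almost everywhere. We need two facts.
\begin{itemize}
\item[(a)] Let $W_i\ge0$ be absolutely continuous in $x_i$ and satisfy \eqref{eq:transport} with ``$\ge$'' in place of ``$=$''. If $W_i\ge\rho_i$ initially, then $W_i\ge\rho_i$ at all later times. Indeed, integrating the inequalities along coordinate lines shows, by induction on $n$, that $W$ dominates the density of paths with at most $n$ turns.
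\item[(b)] At all times, $\rho_i$ is at most $\mu$ plus its initial supremum. Indeed, the gain of $\rho_1$ along a horizontal line is at most $\int\rho_2\,\dd x_1$. This is the mass crossing that line, and each path crosses it at most once. The same applies to $\rho_2$.
\end{itemize}

\subsubsection{From decisions to walks}

Fix a peak rule $p$ with finite cost $R$, and discard the steps that set no record. Suppose the peaks are $(x_1,x_2)$. The next record belongs to choice $i$ with probability $q_i$ if choice $1$ is the better one, and with probability $q_i'$ otherwise, where
\[
q_1=\frac{p\bar F(x_1)}{p\bar F(x_1)+(1-p)\bar G(x_2)},\qquad
q_1'=\frac{p\bar G(x_1)}{p\bar G(x_1)+(1-p)\bar F(x_2)}.
\]
Whatever the rule, we have
\begin{equation}\label{eq:odds}
q_1q_2'=e^{s(x_1)+s(x_2)}\,q_1'q_2,\qquad 0\le s(x_1)+s(x_2)\le2s(\tau/2),
\end{equation}
the last inequality by concavity. Outside the quadrant we set $q_i=q_i'=1/2$.

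Draw each jump of the peaks as a straight flight at unit speed. Under the first assignment, flights in direction $1$ end at rate $1$, and flights in direction $2$ end at rate $1+s'(x_2)$. Let $X$ be the process in which both rates equal $1$. It is a turning walk from the origin with $(k_1,k_2)=(q_2,q_1)$. Define $X'$ likewise from the second assignment, using $q'$. We claim that, for $y>0$,
\begin{equation}\label{eq:tail}
\Pr(X_2\text{ reaches }y)\le Re^{-y},\qquad \Pr(X_1'\text{ reaches }y)\le Re^{-y}.
\end{equation}
Each wrong choice yields a utility above $y$ with probability $\bar G(y)$. So the true path reaches height $y$ with probability at most $Re^{-y-s(y)}$. For paths stopped on reaching that height, the likelihood ratio of the true path with respect to $X$ is $e^{-s(y)}\prod(1+s')\ge e^{-s(y)}$. The product runs over the endpoints of completed vertical flights. This proves the first bound, and the second is symmetric.

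\subsubsection{The rate of separation}

Let $\phi$ and $\psi$ be strictly positive densities of turning walks with the rates of $X$ and $X'$. Their \emph{overlap} is $z_i=\sqrt{\phi_i\psi_i}$. The key estimate concerns a fractional power of the overlap, and is proved in the Appendix.

\begin{lemma}\label{lem:point}
Let $\sigma>0$, $c=\cosh\sigma$, $\beta=(1+c)/2$ and $W_i=z_i^{1/\beta}$. Wherever each of $q_1q_2'$ and $q_1'q_2$ is at most $e^{4\sigma}$ times the other,
\[
\partial_1W_1+\partial_2W_2\ge-\frac{1-1/c}{2\beta}\,(W_1+W_2).
\]
\end{lemma}

The power must change as the peaks grow, and this could be costly if the overlap were concentrated on very thin sets. We avoid the problem by carrying a third turning walk underneath the overlap. By (b), its density cannot concentrate.

\begin{lemma}\label{lem:carry}
Suppose the condition of Lemma \ref{lem:point} holds for $\tau'\le\tau\le\tau''$. Let $\rho$ be a bounded integrable density on the line $\tau=\tau'$ with $z_i\ge z_*\rho_i^\beta$, for a constant $z_*>0$. Then there is a turning walk started from $\rho$ whose density at time $\tau''$ satisfies
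\[
z_i\ge z_*\,e^{-(1-1/c)(\tau''-\tau')/2}\,\rho_i^\beta .
\]
\end{lemma}

\begin{proof}
Put $V_i=(z_i/z_*)^{1/\beta}\exp[(1-1/c)(\tau-\tau')/(2\beta)]$. Lemma \ref{lem:point} gives $\partial_1V_1+\partial_2V_2\ge0$. Since $\partial_i\phi_i\ge-\phi_i$, $\partial_i\psi_i\ge-\psi_i$ and $\beta\ge1$, we also have $\partial_iV_i\ge-V_i$. Thus
\[
k_i=\max(-\partial_iV_i,0)/V_i\in[0,1].
\]
At each point, at most one of $k_1,k_2$ is non-zero. If $k_1>0$, then $\partial_1V_1=-k_1V_1$ and $\partial_2V_2\ge k_1V_1$. The case $k_2>0$ is symmetric, and if both vanish then both derivatives are non-negative. So $V$ satisfies \eqref{eq:transport} with ``$\ge$''. Since $V\ge\rho$ at time $\tau'$, fact (a) gives $V\ge\rho$ at time $\tau''$.
\end{proof}

\subsubsection{Completion of the proof of Theorem \ref{thm:peak}}

Fix $m\ge2$. Exchanging the choices if necessary, assume $p(0,0)\ge1/2$. Both walks then start along the first axis with probability at least $1/2$. Write $\kappa(y)=q_2'(y,0)$. For $y\le2m$ we have $s(y)\le2s(m)$, and the formulas for $q,q'$ give
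\[
e^{-2s(m)}\kappa(y)\le q_2(y,0)\le\kappa(y)\le1 .
\]

\emph{Leaving the axis.} If $\int_0^{2m}\kappa\le1$, then $X'$ reaches $(2m,0)$ with probability at least $1/(2e)$. In that case \eqref{eq:tail} gives $R\ge e^{2m-1}/2\ge e^{H(m)}$, and we are done.

Otherwise choose $y_0\in[1,2m)$ with $\int_0^{y_0}\kappa=1$. There is a unit interval $I=[\tau_0-1,\tau_0]\subset[0,y_0]$ with $\int_I\kappa\ge1/(4m)$. Consider paths that follow the axis, turn at some $y\in I$, and do not turn again before time $\tau_0$. They show that at time $\tau_0$ the laws of $X$ and $X'$ dominate the densities
\[
\phi_2=\tfrac12e^{-2}q_2(y,0)\mathbf 1_I(y),\qquad \psi_2=\tfrac12e^{-2}\kappa(y)\mathbf 1_I(y),\qquad \phi_1=\psi_1=0 .
\]
To make these strictly positive, add $\epsilon e^{-|x_1|}$ to all four on the whole line $\tau=\tau_0$. Evolve them with the rates of $X$ and $X'$; they stay positive.

Start the third walk from $\rho_1=0$ and $\rho_2=\frac12\kappa\mathbf 1_I$. Its mass satisfies $1/(8m)\le\mu\le1/2$. By (b), $\rho_i\le1$ at all times, whichever rates we use. At time $\tau_0$,
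\[
z_i\ge e^{-2-s(m)}\rho_i .
\]

\emph{Propagation.} Take a partition $\tau_0<\tau_1<\dots<\tau_n=2m$. By \eqref{eq:odds}, Lemma \ref{lem:carry} applies on $[\tau_{j-1},\tau_j]$ with $\sigma=s(\tau_j/2)/2$. The exponent $\beta\ge1$ increases with $j$. Because $\rho_i\le1$, a bound $z_i\ge z_*\rho_i^\beta$ remains true when $\beta$ increases, so we can apply the lemma on successive intervals with no further loss.

At time $2m$, the third walk lives on two copies (one per direction) of the segment $0\le x_1\le2m$. With $\beta=[1+\cosh(s(m)/2)]/2$, Jensen's inequality gives
\[
\sum_i\int_0^{2m}\rho_i^\beta\,\dd x_1\ge(4m)^{1-\beta}\mu^\beta\ge4m\,(32m^2)^{-\beta}.
\]
As the partition is refined, the total exponent lost in Lemma \ref{lem:carry} tends to
\[
\frac12\int_{\tau_0}^{2m}\left(1-\sech\frac{s(\tau/2)}2\right)\dd\tau\le m-H(m).
\]
Hence, at time $2m$,
\begin{equation}\label{eq:overlap}
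\sum_i\int_0^{2m}z_i\,\dd x_1\ge4m\,(32m^2)^{-\beta}\,e^{H(m)-m-2-s(m)} .
\end{equation}

\emph{Comparison with the cost.} By \eqref{eq:tail}, at time $2m$ both $\E e^{X_2}$ and $\E e^{X_1'}$ are at most $1+2mR\le4mR$. On this line $e^mz_i=(\phi_ie^{x_2})^{1/2}(\psi_ie^{x_1})^{1/2}$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:overlap} is therefore at most $4mRe^{-m}+O(\epsilon)$. Letting $\epsilon\to0$,
\[
\ln R\ge H(m)-2-s(m)-\beta\ln(32m^2).
\]
For $m\ge2$ we have $32m^2\le m^7$, $\beta\le e^{s(m)/2}$ and $2+s(m)\le3e^{s(m)/2}\ln m$. This proves the theorem.\qed

\subsection{Remembering durations}

We now prove Theorem \ref{thm:hist}. Attach to each choice an i.i.d.\ sequence of utilities, read in order. Let $P_n$ and $Q_n$ be the laws of the first $n$ running maxima under $F$ and $G$. Put $L_n=\dd P_n/\dd Q_n$ and $A_n=\int\sqrt{\dd P_n\,\dd Q_n}$. The Hellinger affinity $A_n$ is non-increasing, with $A_0=1$.

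\subsubsection{The affinity of running maxima}

Let $f,g$ be the densities of $F,G$ in the variable $x$. A sequence of running maxima is specified by its records $x_1<x_2<\cdots$ and their durations $l_j\ge1$. Its density under $F$ is $\prod_jf(x_j)F(x_j)^{l_j-1}$. Summing over sequences, with $\theta=1-e^{-m}$ and $m\ge0$,
\[
\Phi(m):=\sum_{n\ge0}A_n\theta^n=\exp\int_0^\infty\frac{\theta\sqrt{fg}}{1-\theta\sqrt{FG}}\,\dd x .
\]
We claim that
\begin{equation}\label{eq:Phi}
|\ln\Phi(m)-H(m)|\le4 .
\end{equation}
We use the identities
\[
\frac{2\sqrt{fg}}{\bar F+\bar G}=\sqrt{1+s'}\,\sech\frac s2,\qquad
1-\sqrt{FG}=\frac{\bar F+\bar G}2+\frac{(\sqrt G-\sqrt F)^2}2,
\]
together with $0\le\sqrt G-\sqrt F\le\bar F$.

The denominator $1-\theta\sqrt{FG}$ is at least $e^{-m}+\theta(\bar F+\bar G)/2$. So $[0,m]$ contributes at most $\int_0^m(1+s'/2)\sech(s/2)\,\dd x\le H(m)+\pi/2$. The rest contributes at most $e^m\sqrt{\bar F(m)\bar G(m)}\le1$.

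The denominator is also at most $\frac12(\bar F+\bar G)(1+2e^{x-m}+e^{-x})$. So the integrand is at least $\sech(s/2)-e^{-m}-2e^{x-m}-e^{-x}$. Integrating over $[0,m]$ completes the proof of \eqref{eq:Phi}.

\subsubsection{Upper bound}

Sample each choice in blocks of lengths $1,2,4,\dots$. A choice that has completed $k$ blocks has been sampled $n_k=2^k-1$ times; give it the index $2^{-k}L_{n_k}$, computed from its own running maxima. After each block, continue with a choice of largest index. This is a history rule.

The worse choice can begin its block of length $2^k$ only if its index is at least the index of the better choice after $j$ blocks, for some $j$. Apply Markov's inequality to the square root of the ratio of these independent indices. The probability is at most $\sum_j2^{(j-k)/2}A_{n_j}A_{n_k}$. Multiplying by $2^k$ and summing,
\begin{equation}\label{eq:blocks}
R\le\Big(\sum_{k\ge0}2^{k/2}A_{n_k}\Big)^2 .
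\end{equation}
For $m=k\ln2$, monotonicity of $A_n$ and $\theta^{n_k}\ge1/e$ give $\Phi(m)\ge2^kA_{n_k}/e$. By \eqref{eq:Phi}, the $k$th term in \eqref{eq:blocks} is at most
\[
e^{5+H(m)-m/2}\le e^5\min\big(e^{K/2},e^{H-m/2}\big).
\]
Splitting the sum at $m=2H$ yields $R=O\big((1+H)^2e^K\big)$.

\subsubsection{Lower bound}

We reduce to hypothesis testing, as in \cite[Theorem 5]{bpr}. Decision $n+1$ of a history rule is a randomized function of the first $n$ running maxima of both choices. Its error probabilities under the two assignments therefore sum to at least
\[
\varepsilon_n=\int\min\big(\dd P_n\otimes\dd Q_n,\ \dd Q_n\otimes\dd P_n\big)=\iint e^{-|l-l'|/2}\,\nu(\dd l)\,\nu(\dd l').
\]
Here $\nu$ is the image of $\sqrt{\dd P_n\,\dd Q_n}$ under $\ln L_n$. It has mass $A_n$, and $\nu(|l|>y)\le2e^{-y/2}$.

If $A_n\ge e^{-m}$, at least half of this mass lies in $|l|\le2m+3$. Divide that range into at most $4m+7$ intervals of length at most one. The Cauchy--Schwarz inequality gives $\varepsilon_n\ge e^{-1/2}A_n^2/[4(4m+7)]$. The terms with $A_n<e^{-m}$ contribute at most $1$ to $\Phi(m)$. Since $\sum_n\varepsilon_n\le2R$, a second use of Cauchy--Schwarz gives
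\[
(\Phi(m)-1)^2\le e^m\sum_{n:\,A_n\ge e^{-m}}A_n^2=O\big((1+m)e^mR\big).
\]
With $R\ge1/2$ and \eqref{eq:Phi}, we get $\ln R\ge2H(m)-m-\ln(1+m)-O(1)$. Choose $m$ so that $\sech(s(m)/2)=1/2$. Then $2H(m)-m=K$ and $m\le2H$, which proves Theorem \ref{thm:hist}.\qed

\subsection{Small gaps}

It remains to prove Corollary \ref{cor}. In case (i), $s(x)=\Delta x$. Direct integration gives $H=\pi/\Delta$ and $K=(4\pi/3-s_*)/\Delta$. Taking $m=M/\Delta$ in Theorem \ref{thm:peak} makes the error term $O(\ln(1/\Delta))$ for fixed $M$. Let $\Delta\to0$ and then $M\to\infty$. Theorem \ref{thm:hist} gives the second limit. For the logit rule, \eqref{eq:chernoff} and \eqref{eq:Zexp} with $\gamma=1/4$ give $R\le4\,(4/3)^{a^-}5^{-a^+}$. At the stated noise,
\[
\limsup\Delta\ln R\le\frac{\ln(4/3)}{0.3}+\frac{\ln5}{0.7}<3.26 .
\]

In case (ii), take $F$ standard normal, with hazard rate $h$. Then
\[
x=\int_{-\infty}^uh,\qquad s=\int_u^{u+\delta}h,\qquad 1+s'(x)=\frac{h(u+\delta)}{h(u)}.
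\]
Since $0<h'<1$ \cite{sampford}, the function $(\ln h)'=h-u$ is positive and decreasing. Hence $s$ is increasing and concave. As $u\to\infty$ we have $h\sim u$ and $x\sim u^2/2$, so $s(r/\delta^2)\to\sqrt{2r}$ for each $r>0$. Moreover $s\ge\delta u\ge\delta\sqrt x$ for $x$ above an absolute constant. Thus (A) holds and dominated convergence applies. It gives $\delta^2H\to\int_0^\infty y\sech(y/2)\,\dd y=8\mathsf G$, and the stated limit for $\delta^2K$. We conclude as before, with $m=M/\delta^2$.

Finally, if all utilities are remembered, the derivation of \eqref{eq:blocks} holds with the affinity $A_1^n$ of the full sample in place of $A_n$. This gives $R=O(1/(1-A_1))$, and $1-A_1$ is asymptotic to $\Delta^2/8$ in (i) and $\delta^2/8$ in (ii).\qed

\section{Discussion}\label{sec:disc}

For exponential utilities with a small gap, our results separate three sources of loss. Keeping only records turns a polynomial cost into $e^{1.55/\Delta}$, to leading exponential order. No noise schedule based on the history of choices and peaks can avoid this. Forgetting the durations as well roughly squares the cost, to $e^{\pi/\Delta}$. Restricting further to a logit rule with well-chosen noise raises the exponent by less than $4\%$. In this sense noise is almost the best possible remedy, and nearly all of the remaining loss is due to the memory.

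The special role of exponential tails in \cite{harris,mh} belongs to the logit rule rather than to peak memory. The relation $\bar G=\bar F^{1+\Delta}$ also covers Pareto pairs and bounded pairs. For these, as for Gaussian pairs, the logit rule has infinite cost at every noise level, while the rule \eqref{eq:wopt} has finite cost. For exponential utilities that rule reads
\[
w(u)=e^{(\lambda^++\lambda^-)u/2}\coth\frac{(\lambda^+-\lambda^-)u}4 .
\]
It is a logit rule with $1/T$ midway between the two rates, with extra weight on choices whose peak is still low.

Several questions are left open. We have treated two choices with a known pair of distributions, and the lower bound in Theorem \ref{thm:peak} uses the concavity of $s$. We have not shown that $H<\infty$ is necessary for finite cost, nor that \eqref{eq:exact} has a unique minimizer. The most interesting next step is perhaps the ``end'' part of the peak-end rule. An agent that also recalls its latest utility receives information between records, so our lower bounds do not apply to it. It would be good to know whether its cost is still exponential.

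\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we prove Lemma \ref{lem:point}. Put $\xi=\phi_2/\phi_1$ and $\eta=\psi_2/\psi_1$. Define $b$ by $W_2/W_1=e^{-2b}$, so that $\xi\eta=e^{-2b(1+c)}$. By \eqref{eq:transport}, the claim is $Q\ge1/c-1$, where
\[
Q=\frac{e^{b}(q_1\xi+q_1'\eta-q_2-q_2')+e^{-b}(q_2/\xi+q_2'/\eta-q_1-q_1')}{2\cosh b}.
\]
This is affine in $q_1'$, continuous in $(q_1,q_1')$, and symmetric under $(q,\xi)\leftrightarrow(q',\eta)$. It therefore suffices to treat the extreme case
\[
q_1/q_2=e^{2(\omega+\sigma)},\qquad q_1'/q_2'=e^{2(\omega-\sigma)},\qquad\omega\in\mathbb R .
\]
Write $S=\sinh\omega$, $C=\cosh\omega$, $B_\pm=\cosh(\omega\pm\sigma)$ and $d=\omega-cb$. Then
\[
B_++B_-=2cC,\qquad D:=B_+B_-=S^2+c^2,\qquad q_1+q_1'=1+SC/D .
\]
With $y=b+\omega+\sigma+\ln\xi$ and $y'=b+\omega-\sigma+\ln\eta$, we have $y+y'=2d$ and
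\[
Q+1=\frac{B_-\cosh y+B_+\cosh y'}{2D\cosh b}+\frac{SC}D\tanh b .
\]
Also,
\[
(B_-\cosh y+B_+\cosh y')^2-(B_-\sinh y-B_+\sinh y')^2=4(c^2C^2+D\sinh^2d).
\]
So it is enough to prove
\begin{equation}\label{eq:elem}
h(b):=D\cosh b-cSC\sinh b\le c\sqrt{c^2C^2+D\sinh^2d}.
\end{equation}
Changing the signs of both $\omega$ and $b$ if necessary, we may assume $\omega\ge0$. We use $c\sinh v\le\sinh cv$ and $\tanh cv\le c\tanh v$ for $v\ge0$.

\emph{Case $cb\le\omega$.} We first note that
\[
C\cosh b-cS\sinh b\le C\cosh cb-S\sinh cb=\cosh d .
\]
For $b\le0$ this holds term by term. For $b\ge0$ the left side is at most $(C-S\tanh cb)\cosh b$, and the bracket is positive. Next, $\cosh^2b\le C^2+\sinh^2d$, because either $0\le b\le\omega$ or $|b|\le d$. Using $D=C^2+c^2-1$ and the Cauchy--Schwarz inequality,
\begin{align*}
h(b)&\le(c^2-1)\sqrt{C^2+\sinh^2d}+C\cosh d\\
&\le c\sqrt{(c^2-1)(C^2+\sinh^2d)+C^2\cosh^2d},
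\end{align*}
which is \eqref{eq:elem}.

\emph{Case $cb>\omega$.} Let $b_0=\omega/c$. The first case gives $h(b_0)\le c^2C$. Since $\sinh b_0\le S/c$ and $D\le c^2C^2$, we have $\tanh b_0\le S/\sqrt D\le cSC/D$. This says that $h'(b_0)\le0$. As $h''=h$,
\[
h(b)\le c^2C\cosh(b-b_0)\le cC\sqrt{c^2+\sinh^2d},
\]
where we used $|d|=c(b-b_0)$. Since $C^2\le D$, this gives \eqref{eq:elem} and completes the proof.\qed

\end{document}
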